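# Choosing a hypergraph $p$-Laplacian: entropy and Bayes-optimal partitioning of balanced categorical data

Claude

*Autonomous unpublished manuscript*

## Abstract

Many hypergraph $p$-Laplacians are available for clustering, and the choice of the Laplacian and of $p$ has been left to experiment. This work analyses both choices for categorical data with two latent classes. We assume that $n$ items have $m$ conditionally independent attributes, with value probabilities bounded away from zero and positive average information, and that $m\to\infty$ with $m=o(n^{1/3})$. We partition the items by the signs of a second eigenvector. For equally likely classes and $1<p\le2$, we prove that the submodular $p$-Laplacian whose cut cost is Shannon entropy has expected error $1+o(1)$ times the Bayes error. Every essentially different smooth strictly concave cut cost loses an exponential factor on some model, as do the clique and star $p$-Laplacians. Total variation is inconsistent on every model. For $p>1$, entropy is optimal on all models that are symmetric in the two classes exactly when $p\le1/(1-\ln2)\approx3.26$. For slightly unbalanced perturbations of a symmetric model, we give a formula for a value of $p$ that attains the optimal error exponent.

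**Keywords** Spectral clustering · Hypergraph $p$-Laplacian · Latent class model · Bayes error

## 1 Introduction

Hypergraphs are a standard representation of categorical data. The items are the vertices, and the items that share a value of an attribute form an edge (Zhou et al., 2006). Spectral clustering splits the items by thresholding the second eigenvector of a Laplacian. There are many candidates for this Laplacian, obtained from clique expansions (Rodriguez, 2002; Saito et al., 2018), star expansions (Zhou et al., 2006), total variation (Hein et al., 2013) and submodular cut costs (Li and Milenkovic, 2018).

Saito and Herbster (2022) placed these constructions in one class, each with a free exponent $p$. They asked which Laplacian and which $p$ suit a given dataset, and drew rules of thumb from experiments on two-class categorical data. They left open the construction of even a toy dataset on which one choice works and another does not. Cheeger inequalities do not settle this, because they compare each Laplacian with its own cut objective.

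We answer the question in the classical generative model for such data, the latent class model, with balanced or nearly balanced classes. Our benchmark is the Bayes classifier, which knows every parameter of the model. One Laplacian, which knows none of them, matches it on every balanced model. Table 1 summarizes the comparison.

**Table 1** Expected error of the sign partition, for $p>1$ and the models of Sect. 2.2. Here $p_c=1/(1-\ln2)$.

| Laplacian | Expected error |
|---|---|
| Total variation | Bounded away from zero on every model |
| Clique, star | Error exponent an arbitrarily small fraction of the optimum on suitable models |
| Submodular, profile not a multiple of entropy | Exponentially above the Bayes error on some symmetric model |
| Entropic, $p\le2$ | $(1+o(1))\times$ Bayes error on every balanced model |
| Entropic, $p\le p_c$ | $(1+o(1))\times$ Bayes error on every symmetric model |
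| Entropic, $p>p_c$ | Bounded away from zero on some symmetric model |

Under the assumptions of Sect. 2.2, our contributions are as follows.

1. Under a stability condition, we show that the second eigenvector of a submodular $p$-Laplacian carries out an explicit weighted vote among the attributes (Theorem 3).
2. We prove that the entropic $p$-Laplacian attains the Bayes error, including its leading constant, on every balanced model when $1<p\le2$. On symmetric models we find the exact range of $p$ (Theorem 5).
3. We prove that no other Laplacian in Table 1 is optimal on all symmetric models (Theorem 6 and Corollary 7).
4. We show that a slight class imbalance in a symmetric model singles out a value of $p$. It is close to $1/(1-h)$, where $h$ is the average entropy of the class given one attribute (Theorem 8).
5. We show that one linear eigenvector and two voting rounds reproduce the guarantees of the nonlinear eigenvector (Proposition 9).

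*The proofs are collected in the Appendix.*

## 2 Preliminaries

This section introduces the hypergraph of a categorical dataset and the statistical model.

### 2.1 Hypergraph notions

A table $(X_{vj})$ with $n$ items and $m$ attributes defines a hypergraph $(V,E)$. It has an edge $e=\{v:X_{vj}=a\}$ for each attribute $j$ and each value $a$ that occurs. Every vertex thus lies in $m$ edges. For $A\subseteq V$, put $t_e(A)=|A\cap e|/|e|$. We write $\operatorname{avg}$ for the uniform average over vertices, and

$$\langle x_e\rangle=\frac1{mn}\sum_{e\in E}|e|\,x_e$$

for the size-weighted average over edges.

Throughout, $p>1$ and $\xi(x)=|x|^{p-1}\operatorname{sgn}x$. For a probability law $\rho$ on $\mathbb R$, let $\operatorname{Var}_p(\rho)=\min_c\int|x-c|^p\,d\rho$. For $\psi\in\mathbb R^V$, let $\operatorname{Var}_p(\psi)=\min_c\operatorname{avg}|\psi-c|^p$. If $|A|=\sigma n$, then

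$$\operatorname{Var}_p(1_A)=b_p(\sigma):=\big(\sigma^{-r}+(1-\sigma)^{-r}\big)^{-1/r},\qquad r=\frac1{p-1}. \tag{1}$$

We have $b_p(\sigma)\le\sigma$ and $b_p(\sigma)\le b_p(1/2)=2^{-p}$.

### 2.2 Latent class model

The items are independent. Item $v$ has a hidden label $Y_v\in\{\pm1\}$, with $\Pr(Y_v=1)=\pi$. Given $Y_v=\pm1$, its attributes are independent, and $X_{vj}$ has law $P_j^\pm$ on an alphabet of at least two values. Let $V_\pm$ be the two classes, and put

$$t_j(a)=\Pr(Y_v=1\mid X_{vj}=a).$$

Let $\nu_m$ be the law of $t_j(X_{vj})$ for a uniformly random $j\le m$. Its mean is $\pi$.

An *$\eta$-model*, where $\eta>0$, consists of $\pi$ and a sequence $(P_j^+,P_j^-)_{j\ge1}$ with three properties.

* The numbers $\pi$, $1-\pi$ and $P_j^\pm(a)$ are all at least $\eta$.
* The empirical distribution of the first $m$ pairs converges. Hence $\nu_m$ converges weakly to a law $\nu$, which we call the law of the model.
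* The law $\nu$ is not a point mass. That is, the attributes carry positive average information.

A *model* is an $\eta$-model for some $\eta$. It is *balanced* if $\pi=1/2$, and *symmetric* if $\nu$ is invariant under $t\mapsto1-t$. A *one-coin model* has $\pi=1/2$, and $X_{vj}$ equals $Y_v$ flipped with probability $\tau_j$. One-coin models are symmetric, and symmetric models are balanced.

All limits are taken as $n\to\infty$ with $m\to\infty$ and $m=o(n^{1/3})$. This includes the regime $m\asymp\log n$, where recovery of every label first becomes possible.

The error of a set $A$ is $\operatorname{err}(A)=\min_\pm|A\triangle V_\pm|/n$. The Bayes classifier uses the sign of the posterior log-odds

$$L_v=\sum_{j\le m}\ln\frac{t_j(X_{vj})}{1-t_j(X_{vj})}-(m-1)\ln\frac\pi{1-\pi}. \tag{2}$$

Its error probability $B_m$ decays exponentially in $m$ and is at least $\eta^{m+1}$. Every clustering method has expected error at least $(1-o(1))B_m$; see the Appendix. An event has *overwhelming probability* if it fails with probability $e^{-\omega(m)}$, which is negligible compared with $B_m$.

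## 3 Entropic hypergraph $p$-Laplacian

This section defines the Laplacians that we compare, each through its $p$-Dirichlet sum.

### 3.1 $p$-Dirichlet sum

**Definition 1** A *profile* is a continuous function $g:[0,1]\to[0,\infty)$ with $g(0)=0$ and $g(t)=g(1-t)$, which is $C^2$ with $g''<0$ on $(0,1)$. Put $F=g^{1/p}$. The *$g$-Laplacian* has the $p$-Dirichlet sum

$$S_p(\psi)=\langle N_e(\psi)^p\rangle,\qquad N_e(\psi)=\int_{\mathbb R}F\big(t_e(\{\psi>s\})\big)\,ds .$$

The *entropic* $p$-Laplacian has the profile $H(t)=-t\ln t-(1-t)\ln(1-t)$.

Since $F$ is concave, $N_e$ is the Lovász extension of a submodular function. These are therefore submodular $p$-Laplacians in the sense of Li and Milenkovic (2018), the family SUB of Saito and Herbster (2022). On indicators, $S_p(1_A)=\langle g(t_e(A))\rangle$.

### 3.2 Related regularizers

The total variation Laplacian (TV) has

$$S_p(\psi)=\frac1{|E|}\sum_e\operatorname{osc}_e(\psi)^p,\qquad \operatorname{osc}_e(\psi)=\max_e\psi-\min_e\psi .$$

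The clique and star gradients of Saito and Herbster (2022), averaged over the orderings of each edge, give

$$S_p(\psi)=\frac1{mn}\sum_ew_e\sum_{v\in e}|\psi_v-\bar\psi_e|^p$$

up to a constant factor, where $\bar\psi_e$ is the mean of $\psi$ on $e$. The weight $w_e$ is $|e|^{p-1}/(|e|-1)$ or $|e|^{p-1}$ for the two versions of CLIQUE, and $|e|^{p-2}$ for STAR. All vertices have degree $m$, so we use constant vertex weights.

### 3.3 $p$-Eigenproblem

We take the usual variational description of the second eigenpair as its definition (Bühler and Hein, 2009; Li and Milenkovic, 2018; Saito and Herbster, 2022):

$$\lambda_2=\min_{\psi\text{ nonconstant}}\frac{S_p(\psi)}{\operatorname{Var}_p(\psi)}. \tag{3}$$

A *second eigenvector* is a minimizer, shifted so that $\operatorname{avg}\xi(\psi)=0$. The *risk* of a Laplacian is

$$R_n=\mathbb E\operatorname{err}(\{\psi>0\}),$$

where $\psi$ is a second eigenvector chosen by any rule that sees only the table. A Laplacian is *efficient* on a model if $R_n/B_m\to1$. It is *exponentially suboptimal* if $R_n\ge e^{cm}B_m$ for some $c>0$ and all large $n$.

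## 4 Properties of the second $p$-eigenvector

This section describes the second eigenvector vertex by vertex, and then uses this description to choose the Laplacian and $p$.

### 4.1 Voting theorem

Suppose that $\psi$ has law $P$ on $V_+$ and law $Q$ on $V_-$. A typical edge with a fraction $t$ of its vertices in $V_+$ sees approximately the law $tP+(1-t)Q$. This leads to the limiting energy

$$\mathcal E(P,Q)=\int N\big(tP+(1-t)Q\big)^p\,d\nu(t),\qquad N(\rho)=\int_{\mathbb R} F(\rho(s,\infty))\,ds .$$

Put $\bar g=\int g\,d\nu$, $\lambda_*=\bar g/b_p(\pi)$ and $\theta=\lambda_*b_p'(\pi)$. The number $\lambda_*$ is the limiting quotient of the true partition.

**Definition 2** The pair $(\nu,p)$ is *stable* for $g$ if the following conditions hold.

* (S1) $\lambda_*<g'(0+)$, where $g'(0+)$ may be infinite.
* (S2) $\mathcal E(P,Q)\ge\lambda_*\operatorname{Var}_p(\pi P+(1-\pi)Q)$ for all $P,Q$ with finite $p$-th moments, with equality only if both are point masses.
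* (S3) $\int(\theta-g'(t))\,t\,d\nu>0>\int(\theta-g'(t))(1-t)\,d\nu$.

Let $\theta_m$ be $\theta$ computed from $\nu_m$ and the exponent in use. The *score* of $v$ is

$$\Lambda_v=\sum_{j\le m}\big(\theta_m-g'(t_j(X_{vj}))\big). \tag{4}$$

Condition (S3) says that the mean score has the correct sign in each class.

**Theorem 3** *Fix $\eta$ and a profile $g$. Let $\nu_0$ be the law of an $\eta$-model, and let $(\nu_0,p_0)$ be stable. Then $(\nu_0,p_0)$ has a neighbourhood $U$ with the following property. For every $\eta$-model and exponents $p_n\to p$ with $(\nu,p)\in U$, there is a sequence $\gamma_n\to0$ such that, with overwhelming probability, every second $p_n$-eigenvector takes exactly two values and, after a possible change of sign, satisfies*

$$|\{\psi>0\}\triangle V_+|\le\gamma_n n,\qquad \operatorname{sgn}\psi_v=\operatorname{sgn}\Lambda_v\ \text{ whenever }|\Lambda_v|>\gamma_n. \tag{5}$$

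The two choices thus have separate roles. The profile sets the vote $-g'(t)$ of each edge, and $p$ sets the offset $\theta$. The next result verifies stability, which is a global statement about a nonconvex problem. Put

$$p_c=\frac1{1-\ln2}=3.2588\ldots$$

**Proposition 4** *The pair $(\nu,p)$ is stable in each of the following cases.*

*(a) $g=H$, the model is balanced, and $1<p\le2$.*

*(b) $g=H$, the model is symmetric, and $1<p\le p_c$.*

*(c) $g$ is any profile, $p>1$, and $\nu=(\delta_\tau+\delta_{1-\tau})/2$, where $0<\tau<1/2$ and $g(\tau)<4^{-p}g(1/2)$.*

The proof of (a) writes entropy as a mixture of total variation costs. The mixture begins with the clique cost and tends towards the all-or-nothing cost:

$$H(t)=\sum_{k\ge2}\frac{1-t^k-(1-t)^k}{k(k-1)} .$$

### 4.2 Choice of the Laplacian

For $g=H$ the votes are log-odds, and for $\pi=1/2$ the offset vanishes. The score (4) is then exactly the Bayes score (2).

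**Theorem 5** *The entropic $p$-Laplacian has the following properties.*

*(a) For $1<p\le2$, it is efficient on every balanced model.*

*(b) For $1<p\le p_c$, it is efficient on every symmetric model.*

*(c) For $p>p_c$, there is a one-coin model on which $\liminf R_n>0$.*

In cases (a) and (b), the eigenvector therefore recovers every label with probability tending to one whenever $nB_m\to0$.

**Theorem 6** *Let $p>1$.*

*(a) If a profile $g$ is not a multiple of $H$, the $g$-Laplacian is exponentially suboptimal on some one-coin model.*

*(b) TV has $\liminf R_n>0$ on every model.*

*(c) There is a constant $C_p$ with the following property. For every $M$ there is a one-coin model on which, for all large $n$, we have $B_m\le e^{-Mm}$, while CLIQUE and STAR have $R_n\ge e^{-C_pm}$.*

Theorems 5 and 6 together give a classification.

**Corollary 7** *A Laplacian of Sect. 3 with $p>1$ is efficient on all symmetric models if and only if it is a multiple of the entropic $p$-Laplacian and $p\le1/(1-\ln2)$.*

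Saito and Herbster (2022) observed that TV did well on their datasets with the largest edges. Theorem 6(b) shows that edge size alone cannot explain this, since all our edges have size of order $n$. The theorem does not cover data in which some attribute value occurs in only one class.

### 4.3 Choice of $p$

When $\pi\ne1/2$, the offset depends on $p$. It agrees with the Bayes offset to first order when $\theta=H'(\pi)$. For a model, put $h=\int H\,d\nu$.

**Theorem 8** *Let $\nu_0$ be the law of a symmetric $\eta$-model, and put $h_0=\int H\,d\nu_0$. Let $I\subset(1,p_c]$ be a compact interval with $1/(1-h_0)$ in its interior. Consider the entropic Laplacian on any $\eta$-model with $\pi<1/2$ whose law is sufficiently close to $\nu_0$. Put*

$$\ell=\ln\frac{1-\pi}\pi,\qquad p_*=1+\ell\Big/\ln\frac{he^{-\ell}+\pi\ell}{h-\pi\ell}. \tag{6}$$

*(a) We have $p_*\in I$, and $p_*\to1/(1-h_0)$ as $\nu\to\nu_0$.*

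*(b) At $p=p_*$ we have $R_n=e^{o(m)}B_m$. Along a suitable sequence $p_n\to p_*$ we have $R_n/B_m\to1$.*

*(c) Every other $p\in I$ is exponentially suboptimal.*

Weak attributes call for an exponent near $p_c$, and reliable attributes call for one near $1$. For example, take binary attributes with a common flip probability $\tau$, and make $\pi$ slightly smaller than $1/2$. If $H(\tau)\neq1/2$, an exponent near $1/(1-H(\tau))$ beats $p=2$ by an exponential factor. Combined with Corollary 7, Theorem 8 also shows that no Laplacian of Sect. 3 with a fixed $p$ is efficient on all models. The balance assumption in Theorem 5(a) therefore cannot be dropped.

## 5 Hypergraph partitioning via the entropic $p$-Laplacian

Problem (3) is nonconvex, but Theorem 3 suggests a way to obtain its statistical benefit cheaply. For a set $A$ of size $\sigma n$, define the empirical score

$$\Lambda_v(A)=\sum_{e\ni v}\left(S_p(1_A)\frac{b_p'(\sigma)}{b_p(\sigma)}-g'(t_e(A))\right). \tag{7}$$

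**Algorithm 1** Partitioning by edge votes.

> **Input:** a table, a profile $g$, and $p$.
> 1. Let $A$ be the positive set of a second eigenvector of the STAR $2$-Laplacian.
> 2. Twice, replace $A$ by $\{v:\Lambda_v(A)>0\}$. Stop early if a score is undefined.
>
> **Output:** $A$.

Each round takes $O(mn)$ operations.

**Proposition 9** *In the setting of Theorem 3, the vector $2\cdot1_A-1$ returned by Algorithm 1 satisfies (5) with overwhelming probability, after a possible change of sign. The risk bounds of Theorem 5(a,b) and Theorem 8(b) therefore hold for Algorithm 1.*

The output need not be an exact minimizer of (3). It can differ from the eigenvector partition at vertices with $|\Lambda_v|\le\gamma_n$.

## 6 Related work

This section compares our results with three lines of research.

The first concerns hypergraph Laplacians and cut costs. Li and Milenkovic (2018) developed the spectral theory of submodular hypergraphs, and Veldt et al. (2022) studied cut costs that depend on cardinality. The normalization $b_p$ appears in Bühler and Hein (2009). Chodrow et al. (2021) derived clustering objectives from block model likelihoods. Recent large-data limits for hypergraph $p$-Laplacians concern semi-supervised learning on point clouds (Weihs et al., 2025; Shi, 2026).

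The second concerns planted partitions. Ghoshdastidar and Dukkipati (2017) proved consistency for the linear hypergraph Laplacian. Sharp recovery results for hypergraph block models use semidefinite programs, linear eigenvectors or local refinement (Kim et al., 2018; Zhang and Tan, 2022; Gaudio and Joshi, 2023). For graphs, Abbe et al. (2020) showed that the signs of an adjacency eigenvector are already optimal. We know of no earlier work that finds the asymptotic risk of a nonlinear hypergraph eigenvector or classifies Laplacians by optimality.

The third concerns latent class models and is the closest statistically. The optimality of log-odds votes is classical (Nitzan and Paroush, 1982). So is the link between an entropy criterion on partitions and the classification likelihood (Celeux and Govaert, 1991). Gao et al. (2016) and Lyu and Gu (2025) attain the optimal error exponent by a spectral or moment estimate followed by a likelihood step. They allow several classes and general class proportions. In our narrower setting the risk is determined up to a factor $1+o(1)$, rather than $e^{o(m)}$.

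Algorithm 1 follows their two-stage pattern, and our last step from accurate scores to risk parallels an argument of Gao et al. (2016). What is new is that the relaxation (3), over all real vectors, performs the likelihood step by itself, together with the determination of the profiles and exponents for which it does so.

## 7 Conclusion

This work has compared hypergraph $p$-Laplacians by their error on two-class categorical data. Among the Laplacians considered, only the entropic one attains the Bayes error on all balanced models. On symmetric models its range of exponents ends exactly at $1/(1-\ln2)$, and a slight imbalance selects an exponent within that range.

Several questions remain. We have not decided whether Theorem 5(a) extends to $2<p\le p_c$ for all balanced models that are not symmetric. The neighbourhood in Theorem 8 is not explicit, and we do not treat strong imbalance or more than two classes. We report no experiments, and it would be useful to test the rule $p\approx1/(1-h)$ on data with dependent attributes.

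## Appendix

Constants $c,C>0$ may depend on the fixed data of the statement being proved. They are uniform for $p$ in compact subsets of $(1,\infty)$.

We use two published facts. The first is the pair of bounds of Topsøe (2001):

$$4t(1-t)\le\frac{H(t)}{\ln2}\le\big(4t(1-t)\big)^{1/\ln4}. \tag{8}$$

The second follows from the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). Suppose that $\Gamma(z)=\lim m^{-1}\ln\mathbb Ee^{-zZ_m}$ is finite, smooth and strictly convex on $\mathbb R$, and attains its minimum at some $z>0$. Then

$$\Pr(Z_m<-1)=\exp\big(m\min\Gamma+o(m)\big). \tag{9}$$

### The Bayes error as a lower bound

Let $O$ be the positive set of the Bayes classifier, and let $A$ be computed from the table. Complement $A$ if necessary so that $|A\triangle O|\le n/2$. Put $A'=A$ if $|A\triangle O|\le3n/8$, and $A'=O$ otherwise.

With probability $1-e^{-cn}$ we have $|O\triangle V_+|\le n/8$, and then $\operatorname{err}(A)\ge|A'\triangle V_+|/n$. Since $A'$ is a function of the table, $\mathbb E|A'\triangle V_+|\ge nB_m$. Hence $\mathbb E\operatorname{err}(A)\ge B_m-e^{-cn}=(1-o(1))B_m$.

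### Typical tables

Call a labelled table with $m\le n^{1/3}$ *typical* if $|A\cap V_\pm|/n$ is within $n^{-1/3}$ of its expectation whenever $A$ is $V$ or is defined by prescribing the values of one or two attributes. By Hoeffding's inequality, a table is typical with overwhelming probability. On a large typical table, the edge $e=\{X_{\cdot j}=a\}$ satisfies

$$|e|\ge\eta n/2,\qquad t_e:=t_e(V_+)=t_j(a)+O(n^{-1/3}),\qquad t_j(a)\in[\eta^2,1-\eta^2].$$

**Lemma 10** *On a large typical table, every $\varphi$ with mean zero on each class satisfies*

$$\sum_e\big(\operatorname{avg}(\varphi1_e)\big)^2\le C\operatorname{avg}\varphi^2. \tag{10}$$

*If $A$ contains fractions $\alpha$ of $V_+$ and $\beta$ of $V_-$, then*

$$\big\langle|t_e(A)-\alpha t_e-\beta(1-t_e)|\big\rangle\le C/\sqrt m. \tag{11}$$

*Proof* Let $z_e$ be $1_e$ minus its class means. By typicality and conditional independence, $\operatorname{avg}(z_ez_{e'})=O(n^{-1/3})$ for edges of different attributes. Each attribute has at most $1/\eta$ edges. The Gram matrix of the $z_e$ therefore has bounded absolute row sums, which gives (10). For (11), take $\varphi=1_A-\alpha1_{V_+}-\beta1_{V_-}$ and apply the Cauchy–Schwarz inequality. ∎

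### Proof of Theorem 3

We first record an identity. Let $\psi$ be a second eigenvector, and let $A=\{\psi>s\}$ be a nontrivial level set. For small $|\delta|$,

$$N_e(\psi+\delta1_A)=N_e(\psi)+\delta F(t_e(A)).$$

The convex function $\operatorname{Var}_p$ is at most $\operatorname{avg}|\cdot|^p$, with equality at $\psi$, so the two have the same derivative there. Since $\psi$ minimizes $S_p-\lambda_2\operatorname{Var}_p$, we obtain

$$\big\langle N_e(\psi)^{p-1}F(t_e(A))\big\rangle=\lambda_2\operatorname{avg}\big(\xi(\psi)1_A\big). \tag{12}$$

The next two lemmas concern any sequence of typical tables, each from its own $\eta$-model, with $m\to\infty$ and with $\nu_m$ and the exponents convergent. In limiting expressions, $\nu,\pi,p$ denote the limits, with $p>1$. We choose second eigenvectors with $\operatorname{avg}|\psi|^p=1$. Passing to a subsequence, we assume that their laws on $V_+$ and $V_-$ converge weakly to $P$ and $Q$. Put $\rho=\pi P+(1-\pi)Q$.

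**Lemma 11** *We have $\int\xi\,d\rho=0$ and $\kappa:=1-\operatorname{Var}_p(\rho)\ge0$. Moreover, even if $\nu$ is a point mass,*

$$\liminf\lambda_2\ge\mathcal E(P,Q)+g'(0+)\,\kappa, \tag{13}$$

*with the convention $\infty\cdot0=0$.*

*Proof* The functions $\xi(\psi)$ are uniformly integrable, so $\int\xi\,d\rho=0$. Hence $\operatorname{Var}_p(\rho)=\int|x|^p\,d\rho\le1$.

Let $\psi^K$ be $\psi$ truncated to $[-K,K]$, for large $K$. Then

$$N_e(\psi)=N_e(\psi^K)+N_e((\psi-K)_+)+N_e((-\psi-K)_+).$$

Each tail $\varphi=(\pm\psi-K)_+$ is supported on a fraction at most $\delta=2/(\eta K)$ of every edge. On $[0,\delta]$ we have $g(x)\ge xg(\delta)/\delta$. By Minkowski's inequality, $N_e(\varphi)^p$ is therefore at least $g(\delta)/\delta$ times the mean of $\varphi^p$ on $e$. It follows that

$$\lambda_2\ge S_p(\psi^K)+\frac{g(\delta)}\delta\operatorname{avg}(|\psi|-K)_+^p .$$

By (11), applied to level sets, and the uniform continuity of $F$, the first term converges to $\mathcal E$ evaluated at the truncations of $P$ and $Q$. The function $|x|^p-(|x|-K)_+^p$ is at most $|x|^p$ and at most $pK|x|^{p-1}$. Its average therefore converges to a number at most $1-\kappa$. Thus the last average in the display has lower limit at least $\kappa$. Letting $K\to\infty$ gives (13). ∎

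**Lemma 12** *If the limit $(\nu,p)$ is stable, then $\psi$ eventually takes exactly two values, and $\operatorname{err}(\{\psi>0\})\to0$.*

*Proof* We proceed in three steps.

*Step 1: the limit.* Testing (3) with $1_{V_+}$ gives $\limsup\lambda_2\le\lambda_*$. By (13), (S1) and (S2), we get $\kappa=0$, $\lambda_2\to\lambda_*$, $P=\delta_{x_+}$ and $Q=\delta_{x_-}$. After a change of sign, $x_+>0>x_-$. Since $\kappa=0$, the functions $|\psi|^p$ are uniformly integrable.

Put $d=x_+-x_-$. From $\int\xi\,d\rho=0$ we get $b_p(\pi)d^p=\pi x_+^{p-1}d$, and so

$$\lambda_*\pi x_+^{p-1}=\bar g\,d^{p-1}. \tag{14}$$

Every edge has at least $\eta n/2$ vertices. Hence $N_e(\psi)\ge dF(t_e)-o(1)$, uniformly in $e$.

*Step 2: every nontrivial level set is within $o(n)$ of $V_+$.* Otherwise, along a subsequence, there are level sets $A=\{\psi>s\}$ whose class fractions tend to $(\alpha,\beta)\ne(1,0)$. The case $s<0$ reduces to the case $s\ge0$ by negating $\psi$, complementing $A$ and exchanging the classes. So assume $s\ge0$. Then $\beta=0$ and $\alpha<1$.

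If $\alpha>0$, then (11), (12) and (14) give

$$\int F(t)^{p-1}F(\alpha t)\,d\nu\le\alpha\bar g .$$

This is impossible, because $F(\alpha t)\ge\alpha^{1/p}F(t)>\alpha F(t)$.

If $\alpha=0$, then $\sigma=|A|/n\to0$. We have $\langle t_e(A)\rangle=\sigma$ and $t_e(A)\le2\sigma/\eta$. Also $F(x)\ge cx^{1/p}$ for $x\le1/2$. The left side of (12) is therefore at least $c\sigma^{1/p}$. By Hölder's inequality and uniform integrability, the right side is at most

$$\lambda_2\,\sigma^{1/p}\big(\operatorname{avg}|\psi|^p1_A\big)^{1-1/p}=o(\sigma^{1/p}).$$

This is again a contradiction.

*Step 3: there is only one level set.* Let $\varphi$ be the increasing affine image of $\psi$ with minimum $0$ and maximum $1$. For $0\le s<1$, put $A_s=\{\varphi>s\}$ and $\sigma_s=|A_s|/n$. Put $\bar\sigma=\operatorname{avg}\varphi$ and $D=\operatorname{avg}\varphi(1-\varphi)$.

The quantity $|A_s\triangle A_u|/n$ has integral $2D$ over $[0,1]^2$, and it is uniformly $o(1)$ by Step 2. Its square thus has integral $o(1)D$. All the numbers $t_e(A_s)$ and $\sigma_s$ lie in a fixed compact subset of $(0,1)$. Hence $F(t_e(A_s))$ and $\sigma_s$, as functions of $s$, have variance $o(1)D$. Taylor's formula for $x^p$ and for $b_p$ now gives

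$$S_p(\varphi)\ge\int_0^1S_p(1_{A_s})\,ds-o(1)D\ge\lambda_2\int_0^1b_p(\sigma_s)\,ds-o(1)D\ge\lambda_2b_p(\bar\sigma)-o(1)D .$$

On the other hand, there is $c_0>0$ such that, for all $x,y\in[0,1]$,

$$x(1-y)^p+(1-x)y^p-|x-y|^p\ge c_0\,x(1-x).$$

Indeed, the left side is concave in $x$, vanishes at both ends, and is uniformly positive at $x=1/2$. Take $x=\varphi_v$, average over $v$, and let $y$ be the centre that attains $b_p(\bar\sigma)$. This gives $\operatorname{Var}_p(\varphi)\le b_p(\bar\sigma)-c_0D$. Therefore

$$0=S_p(\varphi)-\lambda_2\operatorname{Var}_p(\varphi)\ge(\lambda_2c_0-o(1))D,$$

and eventually $D=0$. ∎

We now prove the theorem. Arguing by contradiction, Lemma 12 yields the following statement. For each $\varepsilon>0$ there is an open neighbourhood $U$ of $(\nu_0,p_0)$ such that, on every typical table with $m$ large and $(\nu_m,p_n)\in U$, all second eigenvectors are two-valued and have error at most $\varepsilon$.

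Let $A=\{\psi>0\}$, with the sign chosen so that $\delta=|A\triangle V_+|/n\le\varepsilon$. The set $A$ minimizes

$$\sum_e|e|\,g(t_e(A))-\lambda_2mn\,b_p(|A|/n).$$

For small $\varepsilon$, adding a vertex $v$ changes this by $-\Lambda_v(A)+O(m/n)$. Removing $v$ changes it by $\Lambda_v(A)+O(m/n)$. Hence $\psi_v$ has the sign of $\Lambda_v(A)$ whenever $|\Lambda_v(A)|>Cm/n$. Comparing (4) and (7) gives

$$|\Lambda_v(A)-\Lambda_v|\le Cm(\delta+n^{-1/3})\quad\text{for all }v. \tag{15}$$

By (S3), there is $c>0$ such that $\mathbb E[Y_v\Lambda_v\mid Y_v]\ge2cm$ throughout a fixed neighbourhood of $(\nu_0,p_0)$. Choose $\varepsilon$ with $C\varepsilon<c/2$, and take $U$ inside that neighbourhood. By (15), every misclassified vertex then has $Y_v\Lambda_v\le cm$.

By Hoeffding's inequality, each vertex has this property with probability at most $e^{-c'm}$, and these events are independent. So $\delta\le e^{-c'm}+n^{-1/3}$ with overwhelming probability. A second use of (15) proves (5), with

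$$\gamma_n=C'm\big(e^{-c'm}+n^{-1/3}\big)\to0 .\qquad∎$$

### Proof of Proposition 4

In all three cases $\pi=1/2$, so $\theta=0$ and $\lambda_*=2^p\bar g$.

Condition (S1) holds in (a) and (b) because $H'(0+)=\infty$. In (c) it holds because $\lambda_*<g(1/2)<g'(0+)$.

For symmetric $\nu$, condition (S3) follows from $-g'(t)(t-1/2)>0$ for $t\ne1/2$. In (a), it follows from Jensen's inequality for the strictly convex function $t\ln(t/(1-t))$ and for its reflection.

It remains to prove (S2). Put

$$\Psi(a,b)=(a+b)H\Big(\frac a{a+b}\Big)=(a+b)\ln(a+b)-a\ln a-b\ln b .$$

This function is concave and homogeneous of degree one, hence superadditive.

**Lemma 13** *Let $\nu$ have mean $1/2$, and put $h=\int H\,d\nu$. Let $a_t,b_t\ge0$ be affine in $t\in[0,1]$, with $a_t+b_t\le1$. Then*

$$\int\Psi(a_t,b_t)\,d\nu\ge4h\,a_{1/2}\,b_{1/2}.$$

*If $a_t+b_t\equiv1$ and $h<\ln2$, equality requires $a_0,a_1\in\{0,1\}$.*

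*Proof* First let $a_t=tx+(1-t)y=1-b_t$, and put $z=(x+y)/2$. We have

$$a_t(1-a_t)\ge t(1-t)\big(x(1-y)+y(1-x)\big)\ge t(1-t)|x-y| .$$

Since $H''(t)=-1/(t(1-t))$, the function $H(a_t)-|x-y|H(t)$ is convex. Jensen's inequality and (8) give

$$\int H(a_t)\,d\nu\ge H(z)-|x-y|(\ln2-h)\ge4hz(1-z)+\big(4z(1-z)-|x-y|\big)(\ln2-h).$$

Now $|x-y|\le2\min(z,1-z)\le4z(1-z)$, with equality throughout only if $x,y\in\{0,1\}$. This proves both claims in this case.

In general, reflect $\nu$ if necessary and write

$$(a_0,b_0)=u(y,1-y),\qquad(a_1,b_1)=(u+2w)(x,1-x),$$

where $u,w\ge0$ and $u+2w\le1$. Superadditivity gives

$$\Psi(a_t,b_t)\ge uH(tx+(1-t)y)+2wtH(x).$$

By the first case and (8), the integral is at least $4hM$, where $M=uz(1-z)+wx(1-x)$. Finally, since $(z-x)^2\le z(1-z)$,

$$a_{1/2}\,b_{1/2}=(u+w)M+uw(z-x)^2\le(u+2w)M\le M .\qquad∎$$

*Proof of (S2) in case (a).* Let $K\ge2$ be a random integer with $\Pr(K=k)=1/(k(k-1))$. These are the soliton weights of Luby (2002), and $\mathbb Ex^K=x+(1-x)\ln(1-x)$. Draw $K$ independent samples from a law $\rho$. For $s\le u$, inclusion–exclusion gives

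$$\Pr(\min\le s,\ \max>u)=\Psi\big(\rho(-\infty,s],\rho(u,\infty)\big).$$

At $u=s$ this equals $H(\rho(s,\infty))$. Apply Minkowski's inequality to $\max-\min=\int1[\min\le s<\max]\,ds$. We get

$$N(\rho)^p\ge\mathbb E(\max-\min)^p=p(p-1)\iint_{s<u}(u-s)^{p-2}\,\Psi\big(\rho(-\infty,s],\rho(u,\infty)\big)\,ds\,du .$$

Use this for $\rho=tP+(1-t)Q$, integrate over $\nu$, and apply Lemma 13 for each $(s,u)$. If $Z,Z'$ are independent with law $(P+Q)/2$, the result is

$$\mathcal E(P,Q)\ge2h\,\mathbb E|Z-Z'|^p .$$

We bound the right side with the Mazur map, as in Matoušek (1997). Choose $c$ so that $T=|Z-c|^{p/2}\operatorname{sgn}(Z-c)$ has mean zero, and define $T'$ from $Z'$ in the same way. For $p\le2$ we have $|T-T'|\le2^{1-p/2}|Z-Z'|^{p/2}$. Hence

$$\mathbb E|Z-Z'|^p\ge2^{p-1}\mathbb ET^2\ge2^{p-1}\operatorname{Var}_p\big((P+Q)/2\big).$$

This proves the inequality in (S2).

Equality forces equality in Lemma 13 for almost every $s<u$. By right-continuity, equality then holds at $u=s$ for every $s$. The distribution functions of $P$ and $Q$ thus take only the values $0$ and $1$. ∎

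For the other two cases we use a one-variable criterion.

**Lemma 14** *Let $\nu$ be the law of a symmetric model. Then (S2) holds if*

$$\int F(t)^{p-1}\,\frac{F(\alpha t)+F(\alpha(1-t))}2\,d\nu>2\bar g\,b_p(\alpha/2)^{1/p}\qquad(0<\alpha<1). \tag{16}$$

*Proof* Put $W(\alpha,\beta)=\int F(t)^{p-1}F(\alpha t+\beta(1-t))\,d\nu$ on $[0,1]^2$. Then

$$W(\alpha,\beta)=W(\beta,\alpha)=W(1-\alpha,1-\beta),\qquad W(1,0)=\bar g,$$

and the left side of (16) is $W(\alpha,0)$. The function $W$ is strictly concave on each segment $\alpha+\beta=2\sigma$. So $W(\alpha,\beta)\ge2\bar g\,b_p(\sigma)^{1/p}$, with equality only at the corners of the square.

Let $\alpha_s=P(s,\infty)$, $\beta_s=Q(s,\infty)$ and $\sigma_s=(\alpha_s+\beta_s)/2$. The inequalities of Hölder and Minkowski give

$$\bar g^{\,1-1/p}\mathcal E(P,Q)^{1/p}\ge\int W(\alpha_s,\beta_s)\,ds\ge2\bar g\int b_p(\sigma_s)^{1/p}\,ds\ge2\bar g\operatorname{Var}_p\big((P+Q)/2\big)^{1/p}.$$

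Equality requires $(\alpha_s,\beta_s)$ to be a corner for almost every $s$, so that $P$ and $Q$ are point masses. ∎

**Lemma 15** *If $1<p\le p_c$, then $H(\sigma)/\ln2>2^pb_p(\sigma)$ for $0<\sigma<1/2$. If $p>p_c$, then $1/2$ does not minimize $H/b_p$.*

*Proof* Put $z=\frac12\ln((1-\sigma)/\sigma)$. Differentiating (1) twice gives

$$2^pb_p''(\sigma)=(1+r)H''(\sigma)\,G(z),\qquad G(z)=\frac{\cosh z}{\cosh(rz)^{2+1/r}} .$$

Let $f=H/\ln2-2^pb_p$, so that $f(0)=f(1/2)=f'(1/2)=0$. We have $f''(1/2)=4(1+r-1/\ln2)$. This is negative for $p>p_c$, which proves the second claim.

The number $2^pb_p(\sigma)$ is the power mean of $2\sigma$ and $2(1-\sigma)$ with exponent $-r$, so it increases with $p$. For the first claim we may therefore take $p=p_c$. Then $1+r=1/\ln2$, and $f''$ has the sign of $G-1$. We compute

$$(\ln G)'(z)=\tanh z-(1+2r)\tanh(rz).$$

The ratio $\tanh z/\tanh(rz)$ decreases from $1/r$ to $1$, because $z/\sinh2z$ is decreasing. Also $1<1+2r<1/r$, since $r=0.4426\ldots$. Hence $\ln G$ first increases from $0$ and then decreases to $-\infty$.

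As $\sigma$ moves from $1/2$ to $0$, the function $f$ is therefore first strictly convex and then concave. It is positive on the convex part. Since $f(0)=0$, it is also positive on the concave part. ∎

*Proof of (S2) in case (b).* Fix $0<\alpha<1$. Expanding $(1-x)\ln(1-x)$ gives

$$H(\alpha t)=\alpha H(t)+J(t),\qquad J(t)=\sum_{k\ge1}c_k\frac{t^k}k,\qquad c_k=\alpha\int_0^{\ln(1/\alpha)}e^{-(k-1)x}\,dx .$$

The $c_k$ are positive and decreasing. The probability weights $2^{-k}/(k\ln2)$ have mean $1/\ln2$. Reweighting them by $c_k$ can only lower the mean. With $w=\sqrt{t(1-t)}\le1/2$, Jensen's inequality and (8) therefore give

$$\frac{J(w)}{J(1/2)}\ge(2w)^{1/\ln2}\ge\frac{H(t)}{\ln2}.$$

By the Cauchy–Schwarz inequality, applied term by term,

$$\sqrt{H(\alpha t)H(\alpha(1-t))}\ge\alpha H(t)+J(w)\ge H(t)\frac{H(\alpha/2)}{\ln2}.$$

By the arithmetic–geometric mean inequality, the left side of (16) is thus at least $h\,(H(\alpha/2)/\ln2)^{1/p}$. Lemma 15 now gives (16). ∎

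*Proof of (S2) in case (c).* Here (16) reads

$$f(\alpha):=\tfrac12\big(F(\alpha\tau)+F(\alpha(1-\tau))\big)>2F(\tau)\,b_p(\alpha/2)^{1/p},$$

and the hypothesis is $F(1/2)>4F(\tau)$. For $\alpha\le1/2$,

$$f(\alpha)\ge\tfrac12F(\alpha/2)\ge\tfrac12\alpha^{1/p}F(1/2)>2F(\tau)\alpha^{1/p},$$

which suffices. In particular $f(1/2)>F(\tau)=f(1)$. By concavity, $f>F(\tau)$ on $[1/2,1)$. This suffices there, because $2b_p^{1/p}\le1$. ∎

### Proof of Theorem 5

In cases (a) and (b), Proposition 4 and Theorem 3 apply, and $\Lambda_v=L_v$. Consider the event that $\psi$ is two-valued and that one of $\pm\psi$ has the sign of $L_v$ wherever $|L_v|>\gamma_n$. This event depends only on the table, and so does the choice of that sign.

Condition on a table in this event. The Bayes classifier errs at $v$ with probability $1/(1+e^{|L_v|})$. The opposite decision errs with $e^{|L_v|}$ times that probability. Hence

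$$R_n\le e^{\gamma_n}B_m+e^{-\omega(m)}=(1+o(1))B_m. \tag{17}$$

Together with the general lower bound, this proves (a) and (b).

Suppose that (c) fails. Take one-coin models with a common flip probability tending to $1/2$. We can then choose typical tables with $m\to\infty$, $\nu_m\to\delta_{1/2}$ and $\operatorname{err}(\{\psi>0\})\to0$.

Put $\lambda_0=\min H/b_p$. By concavity, $S_p(1_A)\le H(|A|/n)$, so $\limsup\lambda_2\le\lambda_0$. Lemma 11 gives $\operatorname{Var}_p(\rho)=1$ and $N(\rho)^p\le\lambda_0$. On the other hand, Minkowski's inequality gives

$$N(\rho)\ge\lambda_0^{1/p}\int b_p(\rho(s,\infty))^{1/p}\,ds\ge\lambda_0^{1/p}.$$

Both inequalities are therefore equalities. By strict convexity of $L^p$, the second forces the centred indicators of the nontrivial level sets to be proportional. So $\rho$ has exactly two atoms. The first forces their masses to minimize $H/b_p$, and by Lemma 15 these masses are not $1/2$.

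The atoms have opposite signs, since $\int\xi\,d\rho=0$. Thus $|\{\psi>0\}|/n$ has a limit other than $1/2$. This contradicts the assumption that the error tends to zero. ∎

### Proof of Theorem 6

**Other profiles.** Choose $\tau$ as in Proposition 4(c). Since $g$ is not a multiple of $H$, there is $\tau'\in(0,1/2)$ with

$$g'(\tau')/H'(\tau')\ne g'(\tau)/H'(\tau).$$

Give a small positive proportion of the attributes flip probability $\tau'$, and give the rest flip probability $\tau$. If this proportion is small enough, Theorem 3 applies.

The variable $Y_v\Lambda_v$ is a sum of independent terms. The $j$-th equals $g'(\tau_j)$ with probability $1-\tau_j$, and $-g'(\tau_j)$ otherwise. So (9) applies with

$$\Gamma(z)=\lim\frac1m\sum_j\ln\Big((1-\tau_j)e^{-zg'(\tau_j)}+\tau_je^{zg'(\tau_j)}\Big).$$

The $j$-th term has minimum $\ln\big(2\sqrt{\tau_j(1-\tau_j)}\big)$, attained only when $2zg'(\tau_j)=H'(\tau_j)$. No $z$ satisfies this for both types of attribute. The Bhattacharyya bound

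$$B_m\le\prod_j2\sqrt{\tau_j(1-\tau_j)} \tag{18}$$

and (5) now give $R_n\ge\Pr(Y_v\Lambda_v<-1)-e^{-\omega(m)}\ge e^{cm}B_m$.

**Total variation.** We use two facts about large typical tables.

First, by (11), a set of at least $cn$ vertices meets all but a fraction $o(1)$ of the edges.

Second, $\lambda_2<2^p$. To see this, take an edge with at most $n/2$ vertices, and a set $A$ of size $\lfloor n/2\rfloor$ containing it. The quotient of $1_A$ is at most $2^p(1-1/|E|)(1+O(1/n))$, and $|E|=o(n)$.

Suppose that $\operatorname{err}(\{\psi>0\})\to0$ along a sequence of typical tables. Then every edge contains a vertex with $\psi\ge0$ and a vertex with $\psi\le0$. Rescale, changing sign if necessary, so that $\max\psi=\max|\psi|=1$. The $m$ edges through a maximizing vertex have oscillation at least $1$. So $S_p(\psi)\ge\eta$ and $\operatorname{Var}_p(\psi)\ge2^{-p}\eta$.

Pass to a limit law $\rho$, and let $[x_-,x_+]$ be the convex hull of its support. The two facts give

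$$(x_+-x_-)^p\le\liminf S_p(\psi)\le\limsup S_p(\psi)\le2^p\operatorname{Var}_p(\rho)\le(x_+-x_-)^p .$$

Equality throughout, together with $\int\xi\,d\rho=0$, forces $\rho=(\delta_x+\delta_{-x})/2$ for some $x>0$. It also gives $\lambda_2\to2^p$, and $\operatorname{osc}_e(\psi)=2x+o(1)$ for all but a fraction $o(1)$ of the edges.

Let $T=\{\psi=1\}$. Every edge that meets $T$ is cut by $T$. The derivation of (12) therefore gives

$$\frac1{|E|}\sum_{e\cap T\ne\emptyset}\operatorname{osc}_e(\psi)^{p-1}=\lambda_2\frac{|T|}n .$$

The left side is at least $\eta$, so $|T|\ge cn$. Hence $x=1$, and $T$ meets almost all edges. The same identity now gives $|T|/n\to1/2$. Thus $T$ is within $o(n)$ of a class, and so it meets every edge.

Since $\min\psi\to-1$, the same argument applies to the set where $\psi$ is minimal. Every edge therefore has oscillation $\max\psi-\min\psi$. This gives $S_p(\psi)\ge2^p\operatorname{Var}_p(\psi)$, which contradicts $\lambda_2<2^p$.

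**Clique and star.** Give a proportion $1-\varepsilon$ of the attributes flip probability $\varepsilon$. Give the rest flip probability $\varepsilon'\le\varepsilon$. On a typical table all edges have size $(1+o(1))n/2$, so we may rescale to $w_e=1+o(1)$. Write $o_\varepsilon(1)$ for a quantity whose absolute value has an upper limit in $n$ that tends to zero with $\varepsilon$, uniformly in $\varepsilon'$.

Normalize $\operatorname{avg}|\psi|^p=1$. Testing (3) with $Y$ gives $\lambda_2=O(\varepsilon)$. Hence, for some $j$, the vector $\psi$ is within $o_\varepsilon(1)$ in $L^p$ of its conditional mean given attribute $j$. That conditional mean is bounded by $3$, and attribute $j$ differs from $Y$ on a fraction $O(\varepsilon)$ of the items. So $\psi$ is within $o_\varepsilon(1)$ of a function of $Y$. The normalization and $\operatorname{avg}\xi(\psi)=0$ then give, after a change of sign, $\operatorname{avg}|\psi-Y|^p=o_\varepsilon(1)$.

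Let $y_e$ be the majority label in $e$, and let $k_e$ be the mean of $\xi(\psi-\bar\psi_e)$ on $e$. Every edge has about $n/2$ vertices, so

$$\bar\psi_e=y_e+o_\varepsilon(1),\qquad k_e=o_\varepsilon(1)$$

uniformly in $e$. The eigenvalue equation is

$$\frac1m\sum_{e\ni v}w_e\big(\xi(\psi_v-\bar\psi_e)-k_e\big)=\lambda_2\,\xi(\psi_v).$$

Let $v\in V_-$ have all its attributes of the first type flipped, and suppose $\psi_v=-x\le0$. The left side is at most $-\frac12(x+\frac12)^{p-1}+o_\varepsilon(1)$. The right side is $-O(\varepsilon)x^{p-1}$. This is impossible once $\varepsilon$ is small in terms of $p$.

Fix such an $\varepsilon$. Every such vertex is misclassified, so $R_n\ge\varepsilon^m/2-e^{-\omega(m)}$. By (18), taking $\varepsilon'$ small gives $B_m\le e^{-Mm}$. ∎

### Proof of Theorem 8

By Proposition 4(b), the pair $(\nu_0,p)$ is stable for all $p\in I$. By compactness, if $\nu$ is close enough to $\nu_0$, then (S3) and the conclusion of Theorem 3 hold for all $p\in I$. Note that $H'(\pi)=\ell$. From (1), (2) and (4),

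$$\Lambda_v=L_v+m\theta_m-(m-1)\ell,\qquad\theta=\frac h\pi\cdot\frac{1-e^{-(r+1)\ell}}{1+e^{-r\ell}} .$$

Thus $\theta$ is strictly increasing in $r$, and $\theta=\ell$ is equivalent to

$$e^{r\ell}=\frac{he^{-\ell}+\pi\ell}{h-\pi\ell}.$$

This is (6). As $\nu\to\nu_0$, we have $\ell\to0$, and the right side is $1+\ell(1-h_0)/h_0+o(\ell)$. So $r\to(1-h_0)/h_0$, which proves (a).

At $p=p_*$ we have $\Lambda_v=L_v+o(m)$. The argument for (17) then gives $R_n\le e^{o(m)}B_m$. Now define $p_n$ by (6), with $h$ replaced by $\frac m{m-1}\int H\,d\nu_m$. Then $p_n\to p_*$ and $\Lambda_v=L_v$ exactly, so (17) holds. With the general lower bound, this proves (b).

For (c), we have $\Lambda_v=L_v+m(d+o(1))$, where $d=\theta-\ell\ne0$. Suppose that $d<0$; the other case follows by exchanging the classes. Put

$$\Gamma(z)=\lim\frac1m\sum_{j\le m}\ln\sum_aP_j^+(a)^{1-z}P_j^-(a)^z .$$

This function is smooth and strictly convex, and it vanishes at $0$ and $1$. Chernoff's bound gives $B_m\le\exp(m\min\Gamma+o(m))$.

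Given $Y_v=1$, the function in (9) for $\Lambda_v$ is $\Gamma(z)-dz$. Its derivative is negative at $0$, by (S3), and positive at $1$. Its minimum is therefore attained at some $z>0$, and it strictly exceeds $\min\Gamma$. By (5) and (9),

$$R_n\ge\pi\Pr(\Lambda_v<-1\mid Y_v=1)-e^{-\omega(m)}\ge e^{cm}B_m .\qquad∎$$

### Proof of Proposition 9

Work on a typical table, with the inner product $(\varphi,\varphi')=\operatorname{avg}\varphi\varphi'$. The STAR $2$-Laplacian is $\mathrm{Id}-K$, where $K$ is positive semidefinite and $(\varphi,K\varphi)=\langle\bar\varphi_e^{\,2}\rangle$.

For the centred indicator of $V_+$, this form tends to the variance of $\nu$. So the largest eigenvalue $\mu$ of $K$ on mean-zero vectors is at least $c$. Let $\psi$ be a corresponding unit eigenvector, and let $\varphi$ be $\psi$ minus its class means. By (10),

$$\mu\|\varphi\|^2=(K\psi,\varphi)\le\sqrt{\mu\,(\varphi,K\varphi)}\le C\sqrt{\mu/m}\,\|\varphi\| .$$

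Hence $\|\varphi\|\to0$, and the initial partition has error $o(1)$.

Estimate (15) holds for every set $A$ that is close enough to $V_+$. After the first round, it shows that only vertices with $Y_v\Lambda_v\le cm$ can be misclassified. With overwhelming probability, their fraction is at most $e^{-c'm}+n^{-1/3}$. After the second round, (15) gives (5). The risk bounds follow as in (17). ∎
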